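# A SHARP NON-ASYMPTOTIC APPROXIMATION OF GEOMETRIC QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Girard and Stupfler proved that the extreme geometric quantiles of a square-integrable random vector in $\mathbb R^d$ are asymptotically determined by its covariance matrix. We strengthen this limit theorem to an inequality. It holds at every level, in every separable Hilbert space, and for every square-integrable distribution which is not carried by a line. Its constant, 2, is the best possible. Under the same assumptions, we obtain a second-order expansion with a dimension-free remainder. When the largest eigenvalue of the covariance is negligible with respect to its trace and the levels stay away from zero, a Lindeberg-type condition is necessary and sufficient for the relative error of the approximation to vanish. For isotropic log-concave distributions on $\mathbb R^d$, the worst error over all levels and distributions has exact order $d^{-1/2}$. Under a fourth moment condition, a corrected plug-in estimator is shown to be asymptotically Gaussian over a wider range of levels than was known for the uncorrected one.

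**Key-Words:**

- *geometric quantile; extreme quantile; sharp inequality; high dimension; Lindeberg condition.*

**AMS Subject Classification:**

- 62H05, 62G32, 60E15.

## 1. INTRODUCTION

Consider a random vector $X$ in a real separable Hilbert space $H$ of dimension at least two. Given a unit vector $u$ and a level $\alpha\in[0,1)$, a geometric quantile $q(\alpha u)$ of $X$, in the sense of [1], is a minimiser over $H$ of

$$q\mapsto \mathbb E\big(\|X-q\|-\|X\|\big)-\alpha\langle u,q\rangle. \tag{1.1}$$

This function is convex, continuous and coercive, so it has a minimiser. The minimiser is unique unless $X$ is carried by a line, see [1, 8] and, for the infinite-dimensional theory, [15]. In $\mathbb R^d$, geometric quantiles determine the distribution [10], but they can seldom be computed explicitly.

Girard and Stupfler [5] discovered that they become explicit as $\alpha\uparrow1$. Let $X$ be non-atomic in $\mathbb R^d$ and not carried by a line. Theorem 2.2 in [5] states that if $X$ has a finite mean $m$, then

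$$q(\alpha u)-\|q(\alpha u)\|u\to m-\langle m,u\rangle u, \tag{1.2}$$

and that if $X$ has a finite covariance matrix $\Sigma$, then

$$(1-\alpha)\|q(\alpha u)\|^2\to s^2/2,\qquad s^2:=\operatorname{tr}\Sigma-\langle\Sigma u,u\rangle. \tag{1.3}$$

This work has been complemented in several ways. Regularly varying distributions are treated in [4]. In [13], the divergence and limiting direction of extreme quantiles are obtained without excluding atoms. The effect of (1.3) on quantile contours is examined in [7]. Closest to our purpose are [17, 18]. They give the next term in (1.3) under a third moment condition, again as a limit for a fixed distribution. They also give moment-free bounds on $\|q(\alpha u)\|$, which in general do not have the exact order of growth when $\Sigma$ is finite. A separate literature deals with large dimensions: the distance from the geometric median $q(0)$ to the mean is bounded in [12, 16], and high-dimensional limits of the spatial depth are used for classification in [3].

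These results do not say how accurate the covariance approximation is at a given level, or how the required level depends on the distribution and on the dimension. We answer these questions. When $s>0$ and the third moment is finite, our main theorem gives

$$\left\|q(\alpha u)-m-\frac{\alpha s}{\sqrt{1-\alpha^2}}\,u\right\|\le 2\,\frac{\mathbb E\|X-m\|^3}{s^2}\qquad\text{for every }\alpha\in[0,1), \tag{1.4}$$

and the constant 2 cannot be lowered. The theorem itself involves a truncated third moment, so it needs only a finite covariance and it contains (1.3). It is related to (1.3) as the Berry–Esseen inequality is to the central limit theorem. We then identify the second-order term, and bound the relative error from both sides up to an additive term that depends only on the covariance and the level. The form of these statements is borrowed from the classical theory of normal approximation [6, 14], although the proofs do not use that theory.

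Section 2 contains the inequalities and their consequences. Section 3 applies them to estimation, and Section 4 to examples, mostly high-dimensional. Some limitations are discussed in Section 5. All proofs are in Section 6.

## 2. NON-ASYMPTOTIC BEHAVIOUR OF GEOMETRIC QUANTILES

Atoms are allowed throughout, and $q(\alpha u)$ is any minimiser of (1.1). Let $\Pi$ be the orthogonal projection onto $u^\perp$. When $m=\mathbb EX$ exists, we write

$$T=\langle X-m,u\rangle,\qquad W=\Pi(X-m),\qquad \beta=\sqrt{1-\alpha^2}.$$

When $\mathbb E\|X\|^2<\infty$, we denote by $\lambda$ the largest eigenvalue of the covariance operator $\Sigma$ and set

$$\sigma^2=\operatorname{tr}\Sigma,\qquad \tau^2=\mathbb ET^2,\qquad s^2=\mathbb E\|W\|^2=\sigma^2-\tau^2.$$

Thus $s>0$ unless $X$ is carried by a line parallel to $u$. The approximation to be studied is

$$q_*(\alpha u)=m+\alpha\rho\,u,\qquad\text{where }\rho=s/\beta. \tag{2.1}$$

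It is exact at all levels if $T=0$ and $\|W\|=s>0$ almost surely. Indeed, in that case $\|q_*-X\|=\rho$, so the gradient of (1.1) vanishes at $q_*$. Our main result bounds its error in general.

**Theorem 2.1.** *Let $\alpha\in[0,1)$ and $\|u\|=1$.*

**(i)** *If $\mathbb E\|X\|<\infty$ then, for all $k\ge0$ and $r\in[1,2]$,*

$$\|\Pi(q(\alpha u)-m)\|\le\min\Big\{\beta k+\mathbb E(\|X-m\|-k)_+\,,\ \beta^{2-2/r}\big(\mathbb E\|X-m\|^r\big)^{1/r}\Big\}. \tag{2.2}$$

**(ii)** *If $\mathbb E\|X\|^2<\infty$ and $s>0$ then*

$$\|q(\alpha u)-q_*(\alpha u)\|\le\frac{2}{s^2}\,\mathbb E\Big[\|X-m\|^2\min\big(\|X-m\|,\rho\big)\Big]. \tag{2.3}$$

*In particular, for every $r\in[2,3]$,*

$$\|q(\alpha u)-q_*(\alpha u)\|\le 2\,\beta^{r-3}\,\frac{\mathbb E\|X-m\|^r}{s^{r-1}}. \tag{2.4}$$

The numerical constant in (ii) is optimal.

**Proposition 2.1.** *For every $H$ and every $r\in(2,3]$, the constant 2 in (2.4), and hence in (2.3), cannot be replaced by a smaller one. In $\mathbb R^d$, this remains true among distributions with a smooth density.*

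**Consequence 1.** Both parts of Theorem 2.2 in [5] follow, with no additional assumption. Letting $\alpha\uparrow1$ and then $k\to\infty$ in (2.2) gives $\Pi q(\alpha u)\to\Pi m$. This is (1.2), because $\langle q(\alpha u),u\rangle\to\infty$ by Theorem 2.1 in [5]. Next, with $\xi=\|X-m\|/s$, inequality (2.3) reads

$$\rho^{-1}\|q(\alpha u)-q_*(\alpha u)\|\le2\,\mathbb E\big[\xi^2\min(\beta\xi,1)\big].$$

The right-hand side tends to 0 as $\alpha\uparrow1$, which gives (1.3). The convergence is uniform over any family of spaces, distributions and directions for which $\xi^2$ is uniformly integrable. For a fixed $X$ not carried by a line, it is uniform in $u$, since $s^2\ge\sigma^2-\lambda>0$.

The bound (2.3) does not vanish in the case where (2.1) is exact. The next result takes into account how close $X$ is to that case. Define

$$V=\|W\|^2-s^2,\qquad \varphi(v)=\min\big(|v|,\,v^2/\rho^2\big),\qquad \gamma_\alpha=s^{-2}\,\mathbb E\big[TV\,\mathbb 1_{\{|T|\le\rho\}}\big].$$

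When $\mathbb E\|X\|^3<\infty$, let also $\gamma=s^{-2}\mathbb E[TV]=s^{-2}\mathbb E[T\|W\|^2]$. The letter $C$ denotes universal constants, which do not depend on $H$, $X$, $u$ or $\alpha$.

**Theorem 2.2.** *Assume that $\mathbb E\|X\|^2<\infty$ and $s>0$.*

**(i)** *For every $\alpha\in[0,1)$,*

$$\|q(\alpha u)-q_*(\alpha u)-\gamma_\alpha u\|\le C\rho\eta,\qquad\text{where }\ \eta=\frac{\lambda}{\rho^2}+\frac{\mathbb E\varphi(V)+\mathbb E\varphi(T^2)}{s^2}. \tag{2.5}$$

**(ii)** *If $\mathbb E\|X\|^3<\infty$ then $q(\alpha u)-q_*(\alpha u)\to\gamma u$ as $\alpha\uparrow1$.*

**(iii)** *If $\mathbb E\|X\|^4<\infty$ then, for every $\alpha\in[0,1)$,*

$$\|q(\alpha u)-q_*(\alpha u)-\gamma u\|\le C\beta\left(\frac{\lambda}{s}+\frac{\mathbb EV^2+\mathbb ET^4}{s^3}\right). \tag{2.6}$$

**Consequence 2.** For a centred vector in $\mathbb R^d$, statement (ii) recovers the limit in Theorem 4.1 of [18]. Statements (i) and (iii) add a remainder bound that is valid at every level. This remainder involves the fluctuations of $\|W\|^2$ rather than its size. It can therefore be small at central levels too when the dimension is large, see Section 4.

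These fluctuations also give a lower bound on the error. Set

$$e=\frac{\|q(\alpha u)-q_*(\alpha u)\|}{\rho},\qquad \Lambda=\frac{\mathbb E\varphi(V)}{s^2},\qquad \kappa=\frac{\tau^2}{s^2}+\frac{\lambda}{\rho^2}.$$

**Theorem 2.3.** *Assume that $\mathbb E\|X\|^2<\infty$ and $s>0$. Then $e\le C(\Lambda+\kappa)$ for every $\alpha\in[0,1)$. Conversely, for every $\alpha_0\in(0,1)$ there is a constant $C(\alpha_0)$, depending on $\alpha_0$ only, such that*

$$\Lambda\le C(\alpha_0)\,(e+\kappa)\qquad\text{for every }\alpha\in[\alpha_0,1).$$

**Corollary 2.1.** *Consider a sequence $(H_n,X_n,u_n,\alpha_n)$ with $\mathbb E\|X_n\|^2<\infty$ and $s_n>0$, such that $\kappa_n\to0$ and $\liminf\alpha_n>0$. Then $e_n\to0$ if and only if*

$$\forall\varepsilon>0,\qquad s_n^{-2}\,\mathbb E\Big[|V_n|\,\mathbb 1_{\{|V_n|>\varepsilon\rho_n^2\}}\Big]\to0. \tag{2.7}$$

*If moreover $\limsup\alpha_n<1$, then (2.7) holds if and only if $\|W_n\|/s_n\to1$ in probability.*

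**Consequence 3.** Since $\kappa\le2\lambda/(\sigma^2-\lambda)$, the condition $\kappa_n\to0$ holds for all levels and directions as soon as $\lambda_n/\operatorname{tr}\Sigma_n\to0$. It plays the role of Feller's negligibility condition, and (2.7) that of Lindeberg's condition. Besides, $\Lambda$ is nonincreasing in $\alpha$. So, when $\lambda_n/\operatorname{tr}\Sigma_n\to0$, if the relative error vanishes at one fixed level in $(0,1)$, then it vanishes uniformly over all levels in the same direction.

## 3. A CORRECTED ESTIMATOR OF EXTREME GEOMETRIC QUANTILES

Let $X_1,\dots,X_n$ be independent copies of $X$. Let $\widehat m_n$, $\widehat s_n$ and $\widehat\gamma_n$ be the values of $m$, $s$ and $\gamma$ under the empirical distribution, with $\widehat\gamma_n=0$ if $\widehat s_n=0$.

Since atoms are allowed, (1.4) applies to the empirical distribution. Whenever $\widehat s_n>0$, the sample geometric quantile of any level therefore lies within distance $2\,\widehat s_n^{-2}\,n^{-1}\sum_i\|X_i-\widehat m_n\|^3$ of $\widehat m_n+(\alpha/\beta)\widehat s_nu$.

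Theorem 2.2 suggests adding a skewness correction, and estimating $q(\alpha u)$ by

$$\widehat q_n(\alpha u)=\widehat m_n+\left(\frac{\alpha\,\widehat s_n}{\sqrt{1-\alpha^2}}+\widehat\gamma_n\right)u.$$

**Theorem 3.1.** *Assume that $\mathbb E\|X\|^4<\infty$, $s>0$ and $n(1-\alpha_n)^2\to0$. Then*

$$\sqrt{n(1-\alpha_n)}\,\big(\widehat q_n(\alpha_nu)-q(\alpha_nu)\big)\xrightarrow{d}\mathcal Z u,$$

*where $\mathcal Z$ is a centred Gaussian variable with variance $\mathbb EV^2/(8s^2)$.*

Theorem 3.2 in [5] concerns the estimator $(2(1-\alpha_n))^{-1/2}\,\widehat s_nu$ in $\mathbb R^d$. It has the same moment assumption but requires $n(1-\alpha_n)\to0$. The correction thus gives access to the intermediate levels $n^{-1}\ll1-\alpha_n\ll n^{-1/2}$.

## 4. ILLUSTRATIONS

### 4.1. Log-concave and product distributions

**Proposition 4.1.** *Assume that $\operatorname{tr}\Sigma\ge2\lambda>0$ and that, for some $K\ge1$,*

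$$\mathbb EV^2\le K\lambda s^2\qquad\text{and}\qquad\mathbb ET^4\le K\lambda^2. \tag{4.1}$$

*Then, for every $\alpha\in[0,1)$,*

$$\|q(\alpha u)-q_*(\alpha u)\|\le\frac{CK\lambda}{\sqrt{\operatorname{tr}\Sigma}}\qquad\text{and}\qquad\|q(\alpha u)-q_*(\alpha u)-\gamma u\|\le\frac{CK\beta\lambda}{\sqrt{\operatorname{tr}\Sigma}}.$$

Call a random vector isotropic if it is centred with identity covariance. Suppose that $X=m+\Sigma^{1/2}Y$ in $\mathbb R^d$, where $Y$ is isotropic and

$$\operatorname{Var}\langle AY,Y\rangle\le K_0\operatorname{tr}(A^2)\quad\text{for every symmetric matrix }A. \tag{4.2}$$

Taking $A=\Sigma^{1/2}\Pi\Sigma^{1/2}$ and then $A=\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}$ gives (4.1) for every $u$, with $K=K_0+1$. If $Y$ has independent coordinates, expanding the variance gives (4.2) with $K_0=\max(2,\max_i\mathbb EY_i^4-1)$. If $Y$ is log-concave, (4.2) holds with $K_0=8$ by a recent result of Letwin [11], see also [2].

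In the isotropic log-concave case, we only need the thin-shell theorem of Klartag and Lehec [9, Theorem 1.1]: *every isotropic log-concave vector $Y$ in $\mathbb R^k$ satisfies $\operatorname{Var}\|Y\|^2\le Ck$.*

**Corollary 4.1.** *For every $d\ge2$,*

$$\frac{2}{\sqrt d}\le\sup_{X,\,u,\,\alpha}\left\|q(\alpha u)-\alpha\sqrt{\frac{d-1}{1-\alpha^2}}\;u\right\|\le\frac{C}{\sqrt d},$$

*where the supremum is over all isotropic log-concave $X$ in $\mathbb R^d$, all unit vectors $u$ and all $\alpha\in[0,1)$.*

For instance, the quantile functions of the standard Gaussian distribution and of the uniform distribution on an isotropic cube or simplex differ by $O(d^{-1/2})$, uniformly on the open unit ball. The quantiles themselves have norm at least of order $\sqrt d$ when $d$ is large and $\alpha\ge1/2$.

### 4.2. Two further examples

Let $X=\Theta Y$, where $Y$ is standard Gaussian in $\mathbb R^d$. Here $\Theta>0$ is independent of $Y$, has a fixed non-degenerate distribution, and satisfies $\mathbb E\Theta^2=1$. Up to scale, this covers Student distributions with more than two degrees of freedom. As $d\to\infty$, we have $\kappa\to0$ and $V/s^2\to\Theta^2-1$ in $L^1$. By Corollary 2.1, the relative error does not vanish at any fixed level in $(0,1)$. It does vanish along every sequence $\alpha_d\uparrow1$, however slow.

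Now let $X$ be uniform on the unit sphere of $\mathbb R^3$. For $a\ge1$ we have $\mathbb E\|X-au\|=a+1/(3a)$, so $q(\alpha u)=(3(1-\alpha))^{-1/2}u$ for $\alpha\ge2/3$. Here $s^2=2/3$, $\gamma=0$ and $\|q-q_*\|\sim\frac{\sqrt3}{4}\sqrt{1-\alpha}$. The order $\beta$ in (2.6) is thus attained by a bounded distribution.

## 5. CONCLUDING REMARKS

The covariance approximation of extreme geometric quantiles is the limiting case of an inequality that holds at all levels, with an optimal constant. This widens the scope of the warning given to practitioners in [5]. For a high-dimensional distribution concentrated near a sphere and without a dominant eigenvalue, the quantiles of any fixed positive level already depend, to first order, on the mean and covariance alone.

Three limitations should be noted. Apart from Theorem 2.1(i), all our results need a finite covariance. The constants in Theorems 2.2 and 2.3 have not been made explicit. Finally, the lower bound in Theorem 2.3 is informative only when $\kappa$ is small compared with $\Lambda$.

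## 6. PROOFS

Paragraph 6.1 sets the notation and states three lemmas. The results of Sections 2 to 4 are derived from them in Paragraph 6.2, and the lemmas are proved in Paragraph 6.3.

### 6.1. Preliminary results

Geometric quantiles are equivariant under translations and dilations. In Lemma 6.1 and in the proofs of Theorems 2.1 to 2.3, we therefore assume that $m=0$. Whenever $0<s<\infty$ is assumed there, we also take $s=1$, so that

$$\rho=1/\beta\ge1,\qquad \alpha^2\rho^2=\rho^2-1,\qquad \sigma^2=1+\tau^2\le1+\lambda.$$

We write $q=q(\alpha u)=tu+w$ with $w\perp u$, and

$$\omega=\|w\|,\qquad R=\|q-X\|,\qquad h=\mathbb ER,\qquad N=\|W-w\|.$$

The first lemma rests on the usual first-order condition [1, 8]. The fact that $1-\alpha^2$ is the variance of the spatial sign of $q-X$, in the non-atomic case, is also used in [18, Proposition 3.6].

**Lemma 6.1.** *Assume that $\mathbb E\|X\|<\infty$. There is a random vector $S$ such that $\|S\|\le1$, $q-X=RS$ and $\mathbb ES=\alpha u$. It satisfies*

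$$\mathbb E\|\Pi S\|^2\le\beta^2\qquad\text{and}\qquad w=\mathbb E[(R-c)\,\Pi S]\quad\text{for all }c\in\mathbb R. \tag{6.1}$$

*Moreover $\|q\|\le h$ and $R\le h+\|X\|$. If $\sigma<\infty$ then*

$$\omega\le\beta\sigma,\qquad t\ge\alpha h-\beta\sigma,\qquad h\le\alpha t+\beta\sigma. \tag{6.2}$$

For $y\in\mathbb R$ and $z\ge0$, let $g(y,z)=y/\sqrt{y^2+z}$, with $g(0,0)=0$. This function is nondecreasing in $y$, and $g(cy,c^2z)=g(y,z)$ for $c>0$. On the event $\{X\ne q\}$ we have $\langle S,u\rangle=g(t-T,N^2)$. The second lemma is the source of the constant 2.

**Lemma 6.2.** *For all $x<1$ and $z\ge0$,*

$$1-g(1-x,z)\le z/2+x_+(z+2x^2).$$

The third lemma gives global bounds on a Taylor remainder of $g$. Let $\varphi_1(v)=\min(|v|,v^2)$.

**Lemma 6.3.** *Let $a\in\mathbb R$ and $b>0$ satisfy $a^2+b=1$. For $x\in\mathbb R$ and $v\ge-b$, set*

$$\Delta=g(a-x,b+v)-a+bx+av/2.$$

**(i)** *For every $k\in[1/3,2]$,*

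$$\big|\Delta+xv\,\mathbb 1_{\{|x|\le k\}}\big|\le C\big(bx^2+\varphi_1(x^2)+\varphi_1(v)\big).$$

**(ii)** *If $a\ge a_0>0$ then $\Delta\ge a_0\varphi_1(v)/32-C(a_0)x^2$. This remains true if $g(0,0)$ is given any value in $[-1,1]$.*

### 6.2. Proofs of the main results

**Proof of Theorem 2.1:**

**(i)** Take $c=\|q\|$ in (6.1). Since $|R-\|q\||\le\|X\|$, we get $\omega\le\mathbb E(\|X\|\,\|\Pi S\|)$. The first bound follows from $\|X\|\le k+(\|X\|-k)_+$, together with $\mathbb E\|\Pi S\|\le\beta$ and $\|\Pi S\|\le1$. The second follows from Hölder's inequality, because $\mathbb E\|\Pi S\|^{p}\le\beta^2$ for all $p\ge2$.

**(ii)** Inequality (2.4) follows from (2.3) and $\min(x,\rho)\le x^{r-2}\rho^{3-r}$. To prove (2.3), let

$$D=\|q-\alpha\rho u\|,\qquad Z=\min(\|X\|,\rho),\qquad L=\mathbb E(\|X\|^2Z).$$

We must show that $D\le2L$. By Lemma 6.1, $\|q\|\le h$ and $\alpha t\ge h-\beta\sigma$. Hence

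$$D^2=\|q\|^2-2\rho\,\alpha t+\rho^2-1\le(\rho-h)^2+2\sigma-1\le(\rho-h)^2+\sigma^2. \tag{6.3}$$

*Case 1: $\rho\le\sqrt3$.* From $h\le\alpha t+\beta\sigma\le\alpha h+\beta\sigma$ we obtain $h\le(1+\alpha)\sigma\rho\le2\sigma\rho$. As $\sigma\ge1$, this gives $|\rho-h|\le(2\sigma-1)\rho\le\sigma^2\rho$. Then (6.3) yields

$$D\le\sigma^2\sqrt{\rho^2+1}.$$

Let $k=\min(\rho,3/2)$. For $x\ge0$ we have $x^2\min(x,k)\ge kx^2-4k^3/27$, so $L\ge(k-4k^3/27)\sigma^2$. It remains to check that

$$\sqrt{\rho^2+1}\le2(k-4k^3/27).$$

On $[3/2,\sqrt3]$ the right-hand side equals 2, and the inequality holds. On $[1,3/2]$ the right-hand side minus the left-hand side is concave in $\rho$ and positive at both endpoints. This settles Case 1.

Assume from now on that $\rho>\sqrt3$. For $x\ge0$ and $z=\min(x,\rho)$,

$$x^2z-(3x^2-1)/2\ge(z-1)^2/2.$$

Indeed, the left-hand side equals $(x-1)^2(x+1/2)$ for $x\le\rho$, and it increases for $x\ge\rho$. We apply this with $x=\|X\|$ and with $x=\|W\|$, and use $Z\ge\min(\|W\|,\rho)$. This gives

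$$L\ge1+\tfrac32\tau^2\ge\sigma^2,\qquad \mathbb E(Z-1)^2\le2(L-1),\qquad \mathbb E(\|W\|^2Z)\ge1. \tag{6.4}$$

*Case 2: $\rho>\sqrt3$ and $h<\rho$.* Let $\delta=\rho-h\in(0,\rho]$ and

$$J=\mathbb E\big[(\rho-Z)\langle W,W-w\rangle\big].$$

Since $R\le h+\|X\|$, and $\rho-Z$ vanishes when $Z\ne\|X\|$, we have

$$(\rho-Z)R\le(\rho-Z)(h+Z)\le(\rho+h)^2/4.$$

Now $W-w=-R\,\Pi S$, and $\mathbb E(\|W\|\,\|\Pi S\|)\le1/\rho$ by (6.1). Therefore

$$J\le\frac{(\rho+h)^2}{4\rho}=\rho-\delta+\frac{\delta^2}{4\rho}\le\rho-\frac34\delta.$$

On the other hand, $\mathbb EW=0$ and $\omega\le\sigma/\rho\le\sqrt L/\delta$. By (6.4) and the Cauchy–Schwarz inequality,

$$J=\rho-\mathbb E(\|W\|^2Z)+\mathbb E\big[(Z-1)\langle W,w\rangle\big]\ge\rho-L-\frac{\sqrt{2L(L-1)}}{\delta}.$$

Comparing the two bounds, we obtain

$$\tfrac34\delta^2-L\delta\le\sqrt{2L(L-1)}\le L(L-1)+\tfrac12\le L^2-\tfrac12L.$$

The number $\delta_0=\sqrt{4L^2-L}$ lies in $[\sqrt3L,\,2L-1/4]$, so $\frac34\delta_0^2-L\delta_0\ge L^2-L/2$. The function $x\mapsto\frac34x^2-Lx$ is strictly increasing on $[2L/3,\infty)$. Hence $\delta\le\delta_0$, and (6.3) gives $D^2\le4L^2-L+\sigma^2\le4L^2$.

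*Case 3: $\rho>\sqrt3$ and $h\ge\rho$.* We first show that

$$t\le\rho+2L-1/2. \tag{6.5}$$

We may assume that $t>\rho$. Let $Z'=\min(T_+,\rho)$, so that $Z'\le Z$ and $\min(T_+/t,1)\le Z'/\rho$. Then

$$1-\langle S,u\rangle\le\frac{N^2}{2t^2}+\frac{Z'}{\rho}\,\frac{N^2+2T^2}{t^2}.$$

On $\{T<t\}$, this follows from Lemma 6.2 with $x=T/t$ and $z=N^2/t^2$. On $\{T\ge t\}$, the right-hand side is at least 2. Take expectations, and use $\beta^2\le2(1-\alpha)$ and $\mathbb EN^2=1+\omega^2\le1+\sigma^2/\rho^2$. We get

$$t^2\le\rho^2+\sigma^2+2\rho\,\mathbb E\big[Z'(N^2+2T^2)\big].$$

Write $N^2+2T^2=(2\|X\|^2-\|W\|^2)-2\langle W,w\rangle+\omega^2$, where the first term is nonnegative. By (6.4) and $\mathbb ET_+\le\tau/2$,

$$\mathbb E\big[Z'(N^2+2T^2)\big]\le2L-1+2\omega\tau+\omega^2\tau/2.$$

Since $\omega\le\rho\omega\le\sigma$, it follows that

$$t^2\le\rho^2+2\rho(2L-1)+\sigma^2+4\sigma\tau+\sigma^2\tau.$$

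Using $2\sigma\tau\le\sigma^2+\tau^2$, $2\tau\le\sigma^2$ and (6.4), we find

$$\sigma^2+4\sigma\tau+\sigma^2\tau\le\tfrac72+6\tau^2+\tfrac12\tau^4\le\sqrt3+\big(\tfrac32+3\tau^2\big)^2\le\rho+\big(2L-\tfrac12\big)^2.$$

Thus $t^2\le(\rho+2L-1/2)^2$, which is (6.5).

Now $\rho-\alpha\rho=\rho-\sqrt{\rho^2-1}\le\sqrt3-\sqrt2<1/3$, so $t-\alpha\rho\le2L-1/6$. By (6.2) and $h\ge\rho$, we also have $t-\alpha\rho\ge-\beta\sigma\ge-L$. Finally $\omega^2\le\sigma^2/3\le L/3$. Therefore

$$D^2=(t-\alpha\rho)^2+\omega^2\le(2L-1/6)^2+L/3\le4L^2.\qquad\square$$

**Proof of Proposition 2.1:** Fix $k\in(2,r)$ and a unit vector $v\perp u$. For large $a$, set $p=a^{-k}$. Let $X$ equal $au$ with probability $p$, and each of $\pm v$ with probability $(1-p)/2$. Choose

$$\alpha=(1-p)\frac{a}{\sqrt{a^2+1}}-p.$$

Let $S=(au-X)/\|au-X\|$ if $X\ne au$, and $S=-u$ otherwise. Then $\mathbb ES=\alpha u$. Moreover $\|z-X\|\ge\langle z-X,S\rangle$ for all $z\in H$, with equality at $z=au$. Taking expectations shows that $au$ minimises (1.1). It is the only minimiser, since $X$ is not carried by a line.

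Let $a\to\infty$ and put $\varepsilon=pa^2$. Then $\varepsilon\to0$ and $a^{-2}=o(\varepsilon)$. We have $m=pau$, $s^2=1-p$ and

$$1-\alpha=\frac1{2a^2}+2p+O(a^{-4}).$$

Hence $\beta^2=a^{-2}(1+4\varepsilon+o(\varepsilon))$ and $\alpha\rho=a(1-2\varepsilon+o(\varepsilon))$. It follows that

$$\|q-q_*\|=|a-pa-\alpha\rho|\sim2pa^3.$$

Since $pa^r\to\infty$, we have $\mathbb E\|X-m\|^r\sim pa^r$. The right-hand side of (2.4) is therefore also equivalent to $2pa^3$.

In $\mathbb R^d$, fix $a$ and add to $X$ an independent centred Gaussian vector with covariance $\epsilon I$. As $\epsilon\to0$, the moments converge and the function (1.1) converges uniformly. The limit is coercive with a unique minimiser, so the quantiles converge too. This proves the last statement. □

**Proof of Theorem 2.2:** We write $A\lesssim B$ when $A\le CB$ for a universal constant $C$. Set

$$b=1+\omega^2,\qquad U=-2\langle W,w\rangle,\qquad \overline T=T\,\mathbb 1_{\{|T|\le\rho\}}.$$

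Then $N^2=b+V+U$, the variables $T$, $V$ and $U$ are centred, and $\mathbb E|V|\le2$. By (6.2),

$$\omega^2\le\frac{1+\lambda}{\rho^2}\le1+\eta,\qquad \mathbb EU^2\le4\omega^2\min(1,\lambda)\le\frac{8\lambda}{\rho^2}. \tag{6.6}$$

We shall use the elementary inequalities

$$\varphi(v+v')\le4\varphi(v)+4\varphi(v'),\qquad \frac{\varphi(v)}{81\rho^2}\le\varphi_1\Big(\frac v{c^2}\Big)\le\frac{16\varphi(v)}{\rho^2}\quad\text{for }c\in[\rho/2,3\rho]. \tag{6.7}$$

In particular, $\mathbb E\varphi(V+U)\lesssim\eta$. Considering the cases $|V|>\rho^2$ and $|V|\le\rho^2$ separately shows that $\overline T^2|V|\le\rho^2(\varphi(V)+\varphi(T^2))$. Hence

$$|\gamma_\alpha|\le2\rho,\qquad \gamma_\alpha^2\le\mathbb E|V|\;\mathbb E\big(\overline T^2|V|\big)\le2\rho^2\eta. \tag{6.8}$$

**(i)** Note that $\eta>0$. In Steps 1 and 2 we assume that $\eta\le\eta_0$, where $\eta_0\le1$ is a small universal constant. Then $1\le b\le3$. The implied constants in these two steps do not depend on $\eta_0$.

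*Step 1: the component along $u$.* Define

$$\Phi(a)=\mathbb E\,g(a-T,N^2),\qquad G(a)=g(a,b),\qquad a_*=\alpha\rho\sqrt b,$$

so that $G(a_*)=\alpha$. If $a<t$ then $g(a-T,N^2)\le\langle S,u\rangle$. This holds by monotonicity on $\{X\ne q\}$, and on $\{X=q\}$ because the left-hand side is then $-1$. The reverse inequality holds if $a>t$. Thus

$$\Phi(a)>\alpha\ \Rightarrow\ t\le a,\qquad\qquad \Phi(a)<\alpha\ \Rightarrow\ t\ge a. \tag{6.9}$$

Let $\mathcal I=[a_*-\rho/2,\,a_*+\rho/2]$. The quantity $c=\sqrt{a^2+b}$ is 1-Lipschitz in $a$ and equals $\rho\sqrt b$ at $a_*$. Hence, for $a\in\mathcal I$,

$$c\in[\rho/2,3\rho],\qquad G'(a)=\frac b{c^3}\ge\frac1{27\rho^3},\qquad |G''(a)|\lesssim\rho^{-4}.$$

Apply Lemma 6.3(i) with $(a/c,\,b/c^2,\,T/c,\,(V+U)/c^2,\,\rho/c)$ in place of $(a,b,x,v,k)$, and take expectations. The linear terms vanish, and (6.7) gives

$$\left|\Phi(a)-G(a)+\frac{\gamma_\alpha+\mathbb E(\overline TU)}{c^3}\right|\lesssim\frac{\tau^2}{\rho^4}+\frac{\mathbb E\varphi(T^2)+\mathbb E\varphi(V+U)}{\rho^2}\lesssim\frac{\eta}{\rho^2}.$$

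By (6.6), $|\mathbb E(\overline TU)|\lesssim\lambda/\rho\le\rho\eta$. If $a-\gamma_\alpha/b$ also lies in $\mathcal I$, then Taylor's formula and (6.8) give

$$\big|G(a-\gamma_\alpha/b)-G(a)+\gamma_\alpha/c^3\big|\lesssim\eta/\rho^2.$$

So there is a universal $C_1>0$ such that

$$|\Phi(a)-G(a-\gamma_\alpha/b)|\le C_1\eta/\rho^2\qquad\text{whenever }a\text{ and }a-\gamma_\alpha/b\text{ lie in }\mathcal I.$$

Let $a_\pm=a_*+\gamma_\alpha/b\pm28C_1\rho\eta$, and choose $\eta_0$ so that $\sqrt{2\eta_0}+28C_1\eta_0\le1/2$. The last bound then applies at $a_\pm$. Together with the lower bound on $G'$, it gives $\Phi(a_-)<\alpha<\Phi(a_+)$. By (6.9),

$$t\in\mathcal I\qquad\text{and}\qquad|t-a_*-\gamma_\alpha/b|\lesssim\rho\eta. \tag{6.10}$$

*Step 2: the component orthogonal to $u$.* Now let $c=\sqrt{t^2+b}\in[\rho/2,3\rho]$ and $\zeta=\min(1,|R-c|/c)$. We have $|R-c|/c\le|R^2-c^2|/c^2$ and $R^2-c^2=-2tT+T^2+V+U$. Therefore

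$$\zeta\le3|T|/c+\min\big(1,|V+U|/c^2\big),$$

and $\mathbb E\zeta^2\lesssim\eta$ by (6.7).

By (6.1), $\omega^2=\mathbb E[(R-c)\langle S,w\rangle]$. On $\{R\ge c/2\}$, we have $|R-c|/R\le2\zeta$ and $R\langle S,w\rangle=\omega^2-\langle W,w\rangle$. On $\{R<c/2\}$, we have $|R-c|\le c\le4c\zeta^2$. It follows that

$$\omega^2\le2\,\mathbb E\big[\zeta\,|\omega^2-\langle W,w\rangle|\big]+4c\,\omega\,\mathbb E\zeta^2\lesssim\omega^2\sqrt\eta+\omega\sqrt{\lambda\eta}+\omega\rho\eta.$$

As $\sqrt\lambda\le\rho\sqrt\eta$, this yields $\omega\lesssim\rho\eta$ when $\eta_0$ is small enough. By (6.6) we also have $\omega\le1/\rho+\sqrt\eta$. Hence $\omega^2\le C\eta+\omega\sqrt\eta$, and so $\omega^2\lesssim\eta$. By (6.8),

$$|a_*+\gamma_\alpha/b-\alpha\rho-\gamma_\alpha|\le(\rho+|\gamma_\alpha|)\,\omega^2\lesssim\rho\eta.$$

Combined with (6.10) and $\omega\lesssim\rho\eta$, this proves (2.5) for $\eta\le\eta_0$.

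*Step 3: the case $\eta>\eta_0$.* In view of (6.8), it suffices to show that $\|q\|\lesssim\rho\sqrt{1+\eta}$. By (6.2), both $\omega$ and $-t$ are at most $\beta\sigma\le\sqrt{1+\eta}$. It remains to bound $t$ from above, and we may suppose that $t>2\rho$. Lemma 6.2 with $x=0$ gives $1-g(y,z)\le z/(2y^2)$ for $y>0$. Therefore

$$1-\langle S,u\rangle\le2\,\mathbb 1_{\{T>t/2\}}+\frac{2N^2}{t^2}\le\frac{8\varphi(T^2)+2N^2}{t^2}.$$

Taking expectations and using $\beta^2\le2(1-\alpha)$, we get $t^2\le\rho^2(16\eta+4b)\le\rho^2(8+20\eta)$. This completes the proof of (i).

**(ii)** We have $\rho\varphi(v)\le|v|^{3/2}$, and $\rho\varphi(v)\to0$ for each $v$ as $\alpha\uparrow1$. By dominated convergence, $\rho\eta\to0$ and $\gamma_\alpha\to\gamma$.

**(iii)** Use $\varphi(v)\le v^2/\rho^2$ in (2.5), together with

$$|\gamma-\gamma_\alpha|\le\mathbb E(T^2|V|)/\rho\le(\mathbb ET^4+\mathbb EV^2)/\rho.\qquad\square$$

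**Proof of Theorem 2.3:** We keep the notation of the previous proof. Considering again the cases $|V|>\rho^2$ and $|V|\le\rho^2$, we see that $|\overline TV|/\rho\le\varphi(V)+T^2$. Hence $|\gamma_\alpha|/\rho\le\Lambda+\kappa$. Since also $\eta\le\Lambda+\kappa$, the first statement follows from (2.5).

For the converse, implied constants may depend on $\alpha_0$. As $\Lambda\le2$, we may assume that $e\le\alpha_0/2$ and $\kappa\le1$. Then $\omega\le\sqrt2/\rho$ by (6.2), and $\omega\le\rho e$ by the definition of $e$. Thus $b\le3$ and $\omega^2\le\sqrt2\,e$. From $|t-\alpha\rho|\le\alpha_0\rho/2$ we obtain

$$c:=\sqrt{t^2+b}\in[\rho/2,3\rho],\qquad t/c\ge\alpha_0/6.$$

Apply Lemma 6.3(ii) with $(t/c,\,b/c^2,\,T/c,\,(V+U)/c^2)$ in place of $(a,b,x,v)$. On $\{X=q\}$, give $g(0,0)$ the value $\langle S,u\rangle$. Taking expectations and using (6.7), we find

$$\mathbb E\varphi(V+U)\lesssim\rho^2|\alpha-G(t)|+\tau^2.$$

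Recall that $\alpha=G(a_*)$. Between the positive numbers $t$ and $a_*$, we have $G'\le24/\rho^3$. Hence

$$\rho^2|\alpha-G(t)|\le24\,|t-a_*|/\rho\le24(e+\omega^2)\lesssim e.$$

By (6.6) and (6.7), we conclude that

$$\Lambda\le4\,\mathbb E\varphi(V+U)+4\,\mathbb EU^2/\rho^2\lesssim e+\kappa.\qquad\square$$

**Proof of Corollary 2.1:** By Theorem 2.3, $e_n\to0$ if and only if $\Lambda_n\to0$. Let $\ell_n(\varepsilon)$ be the quantity in (2.7). Since $\mathbb E|V_n|\le2s_n^2$,

$$\min(\varepsilon,1)\,\ell_n(\varepsilon)\le\Lambda_n\le2\varepsilon+\ell_n(\varepsilon),$$

which proves the first statement. If $\limsup\alpha_n<1$ then $\rho_n/s_n$ is bounded, so (2.7) means that $V_n/s_n^2\to0$ in $L^1$. These variables are centred and bounded below by $-1$. They therefore converge to 0 in $L^1$ if and only if they do so in probability. □

**Proof of Theorem 3.1:** Assume that $m=0$, and let $T_i$, $W_i$, $V_i$ be the copies of $T$, $W$, $V$ associated with $X_i$. We have $\|\widehat m_n\|=O_{\mathbb P}(n^{-1/2})$ and

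$$\widehat s_n^2-s^2=n^{-1}\sum_iV_i-\|\Pi\widehat m_n\|^2.$$

By the central limit theorem and the delta method, $\sqrt n(\widehat s_n-s)$ has a centred Gaussian limit with variance $\mathbb EV^2/(4s^2)$.

The numerator of $\widehat\gamma_n$ differs from $n^{-1}\sum_iT_i\|W_i\|^2$ by at most

$$C\|\widehat m_n\|\Big(n^{-1}\sum_i\|X_i\|^2+\|\widehat m_n\|^2\Big)=O_{\mathbb P}(n^{-1/2}).$$

The variable $T\|W\|^2$ has a finite absolute moment of order $4/3$. By the Marcinkiewicz–Zygmund strong law, its empirical mean is almost surely within $o(n^{-1/4})$ of its expectation. Hence $\widehat\gamma_n-\gamma=o_{\mathbb P}(n^{-1/4})$. Combining these facts with (2.6), we get

$$\sqrt{n(1-\alpha_n)}\,\big(\widehat q_n(\alpha_nu)-q(\alpha_nu)\big)=\frac{\alpha_n}{\sqrt{1+\alpha_n}}\,\sqrt n\,(\widehat s_n-s)\,u+r_n,$$

where

$$\|r_n\|=O_{\mathbb P}\Big(\sqrt{1-\alpha_n}+\big[n(1-\alpha_n)^2\big]^{1/4}+\big[n(1-\alpha_n)^2\big]^{1/2}\Big)=o_{\mathbb P}(1).$$

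Slutsky's lemma gives the result. □

**Proof of Proposition 4.1:** We have $s^2\ge\sigma^2-\lambda\ge\sigma^2/2\ge\lambda$. By (4.1), the right-hand side of (2.6) is at most $3CK\beta\lambda/s$, which gives the second inequality. The first one follows, because $|\gamma|\le\tau(\mathbb EV^2)^{1/2}/s^2\le\sqrt K\lambda/s$. □

**Proof of Corollary 4.1:** Here $\lambda=1$ and $s^2=d-1$. Linear images of log-concave vectors are log-concave, so $W$ and $T$ are isotropic and log-concave in $u^\perp$ and in $\mathbb R$ respectively. The thin-shell theorem gives (4.1) with a universal $K$, and Proposition 4.1 gives the upper bound.

For the lower bound, let the coordinates of $X$ be independent standard exponential variables minus 1, and take $u=d^{-1/2}(1,\dots,1)$. Each coordinate has third moment 2. Hence $\mathbb E(T\|X\|^2)=2\sqrt d$ and $\mathbb ET^3=2/\sqrt d$, so that

$$\gamma=\frac{2\sqrt d-2/\sqrt d}{d-1}=\frac2{\sqrt d}.$$

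Now let $\alpha\uparrow1$ and apply Theorem 2.2(ii). □

### 6.3. Proofs of the preliminary results

**Proof of Lemma 6.1:** Let $p=\mathbb P(X=q)$ and $v_0=\mathbb E[R^{-1}(q-X)\mathbb 1_{\{X\ne q\}}]$. By dominated convergence, the one-sided derivative of (1.1) at $q$ in the direction $z$ is $\langle v_0-\alpha u,z\rangle+p\|z\|$. It is nonnegative for all $z$, so $\|v_0-\alpha u\|\le p$. Set $S=(q-X)/R$ on $\{X\ne q\}$ and, if $p>0$, set $S=(\alpha u-v_0)/p$ on $\{X=q\}$. This vector has the three required properties, and

$$\mathbb E\|\Pi S\|^2\le\mathbb E\|S-\alpha u\|^2=\mathbb E\|S\|^2-\alpha^2\le\beta^2.$$

Since $q=\mathbb E(RS)$, we have $\|q\|\le h$, and thus $R\le h+\|X\|$. Moreover, for every $c$,

$$q-\alpha hu=\mathbb E\big[(R-c)(S-\alpha u)\big].$$

Applying $\Pi$ completes the proof of (6.1). Taking $c=\|q\|$ and using the Cauchy–Schwarz inequality gives $\|q-\alpha hu\|\le\beta\sigma$. This implies the first two inequalities in (6.2). Finally,

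$$h=\mathbb E\langle q-X,S\rangle=\alpha t-\mathbb E\langle X,S-\alpha u\rangle\le\alpha t+\beta\sigma.\qquad\square$$

**Proof of Lemma 6.2:** Let $\theta=g(1-x,z)\in(0,1]$, so that $z=(1-x)^2(\theta^{-2}-1)$. If $x\le0$ then $z/2\ge(\theta^{-2}-1)/2\ge1-\theta$, as required. If $0<x<1$, define $k\in(0,1)$ by

$$k^3=(1-x)^2(1+2x)=1-x^2(3-2x).$$

Then $1-\theta-(1+2x)z/2=1-\theta-k^3(\theta^{-2}-1)/2$. As a function of $\theta$, this is largest at $\theta=k$, where it equals

$$(1-k)^2(1+k/2)\le(1-k^3)^2=x^4(3-2x)^2\le2x^3.$$

The last inequality holds because $x(3-2x)^2$ attains its maximum over $[0,1]$, equal to 2, at $x=1/2$. □

**Proof of Lemma 6.3:** The partial derivatives of $g$ satisfy

$$g_y=z(y^2+z)^{-3/2},\qquad g_{yy}=-3yz(y^2+z)^{-5/2}.$$

At the point $(a,b)$ we have $g=a$, $g_y=b$, $g_z=-a/2$ and $g_{yz}=1-3b/2$.

**(i)** Assume first that $|x|\le1/8$ and $|v|\le1/8$, so that the indicator equals 1. On the rectangle with opposite corners $(a,b)$ and $(a-x,b+v)$, we have $1/2\le y^2+z\le2$. The derivatives of $g$ up to order three are thus bounded there by a universal constant, and Taylor's formula gives

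$$\begin{aligned}
g(a-x,b+v)&=g(a-x,b)+v\,g_z(a-x,b)+O(v^2),\\
g(a-x,b)&=a-bx+O(bx^2),\\
g_z(a-x,b)&=-a/2-(1-3b/2)x+O(x^2).
\end{aligned}$$

Since $b\le1$, we obtain

$$|\Delta+xv|\lesssim bx^2+b|xv|+x^2|v|+v^2\lesssim bx^2+x^4+v^2,$$

which is the required bound.

If $|x|>1/8$ or $|v|>1/8$, then $\varphi_1(x^2)+\varphi_1(v)\ge8^{-4}$. The quantity to be bounded is at most $2+|x|+3|v|$. The claim follows from $|x|\le1+\varphi_1(x^2)$ and $|v|\le1+\varphi_1(v)$.

**(ii)** Here $v\ge-b>-1$. Write $\Delta=af(v)+\Delta'$, where

$$f(v)=(1+v)^{-1/2}-1+v/2,\qquad \Delta'=g(a-x,b+v)-g(a,b+v)+bx.$$

The function $f$ is convex, $f(0)=f'(0)=0$, and $f''\ge1/8$ on $(-1,1]$. Hence $f\ge\varphi_1/16$.

If $|x|>a_0/2$ then $|\Delta'|\le2+|x|\le C(a_0)x^2$, whatever value in $[-1,1]$ is given to $g(0,0)$. If $|x|\le a_0/2$, we use the fact that $g_y$ is bounded and Lipschitz on $\{y\ge a_0/2,\ z\ge0\}$, with constants depending only on $a_0$. As $g_y(a,b)=b$, the mean value theorem gives

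$$|\Delta'|\le C(a_0)\,|x|\big(|x|+\min(|v|,1)\big)\le a_0\varphi_1(v)/32+C'(a_0)x^2,$$

because $\min(|v|,1)^2\le\varphi_1(v)$. Combining these bounds with $af(v)\ge a_0\varphi_1(v)/16$ proves the claim. □

## REFERENCES

[1] Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data, *J. Amer. Statist. Assoc.*, **91**, 862–872.

[2] Chen, Y. and Klartag, B. (2026). Digesting the proof of the sharp thin-shell inequality, arXiv:2607.23307.

[3] Dutta, S.; Sarkar, S. and Ghosh, A. K. (2016). Multi-scale classification using localized spatial depth, *J. Mach. Learn. Res.*, **17**.

[4] Girard, S. and Stupfler, G. (2015). Extreme geometric quantiles in a multivariate regular variation framework, *Extremes*, **18**, 629–663.

[5] Girard, S. and Stupfler, G. (2017). Intriguing properties of extreme geometric quantiles, *REVSTAT*, **15**(1), 107–139.

[6] Hall, P. (1982). *Rates of Convergence in the Central Limit Theorem*, Pitman, Boston.

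[7] Hallin, M. and Konen, D. (2024). Multivariate quantiles: geometric and measure-transportation-based contours, arXiv:2401.02499.

[8] Kemperman, J. H. B. (1987). *The median of a finite measure on a Banach space.* In "Statistical Data Analysis Based on the $L^1$-norm and Related Methods" (Y. Dodge, Ed.), 217–230, North Holland, Amsterdam.

[9] Klartag, B. and Lehec, J. (2025). Thin-shell bounds via parallel coupling, arXiv:2507.15495.

[10] Koltchinskii, V. I. (1997). M-estimation, convexity and quantiles, *Ann. Statist.*, **25**(2), 435–477.

[11] Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$, arXiv:2607.24164.

[12] Minsker, S. and Strawn, N. (2024). The geometric median and applications to robust mean estimation, *SIAM J. Math. Data Sci.*, **6**, 504–533.

[13] Paindaveine, D. and Virta, J. (2021). *On the behavior of extreme $d$-dimensional spatial quantiles under minimal assumptions.* In "Advances in Contemporary Statistics and Econometrics" (A. Daouia and A. Ruiz-Gazen, Eds.), Springer, Cham.

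[14] Petrov, V. V. (1995). *Limit Theorems of Probability Theory*, Oxford University Press.

[15] Romon, G. (2022). Statistical properties of approximate geometric quantiles in infinite-dimensional Banach spaces, arXiv:2211.00035.

[16] Schwank, R. and Drton, M. (2025). On the distance between mean and geometric median in high dimensions, arXiv:2508.12926.

[17] Singha, S.; Kratz, M. and Vadlamani, S. (2023). Extremal behaviour and convergence rates for sample-based geometric quantiles and half space depths, arXiv:2306.10789.

[18] Singha, S.; Kratz, M. and Vadlamani, S. (2026). Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth, arXiv:2603.04347.
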